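# Private Identity Testing for Every Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax sample complexity of differentially private identity testing for product distributions. Earlier high-dimensional testers with near-optimal guarantees required a Boolean reference distribution whose marginals are either all balanced or all nearly deterministic. Our tester works for every product reference over arbitrary finite alphabets. Its sample complexity is optimal simultaneously in the dimension, the alphabet size, the smallest marginal probability, the distance, the privacy parameter and the error probability. This tester is not computationally efficient. We also give a polynomial-time tester for every product reference, which is optimal up to logarithmic factors once the dimension is large enough.

## 1 Introduction

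An identity (goodness-of-fit) test decides whether a sample was drawn from a given model. When each observation is the record of a person, the verdict should reveal little about any one record, and *differential privacy* [DMNS06] is the standard way to require this. Records usually have many attributes, and the simplest model for such data is a product distribution. This leads to the following problem.

> Given a product distribution $Q$ and samples from an unknown product distribution $P$, privately decide whether $P=Q$ or $P$ is $\alpha$-far from $Q$ in total variation distance.

Canonne, Kamath, McMillan, Ullman and Zakynthinou [CKMUZ20] introduced this problem and treated two classes of references on $\{0,1\}^d$. In a *balanced* reference, every marginal is bounded away from $0$ and $1$. In an *extreme* reference, every marginal is within $O(1/d)$ of $0$ or $1$. Narayanan [Nar22] settled the balanced case up to logarithmic factors, and showed that the two classes have different sample complexities.

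Many references lie in neither class. Examples include a model with both common and rare attributes, a model whose attributes have frequency $d^{-1/2}$, and a model with many-valued attributes. We give testers for all of them, together with matching lower bounds.

### 1.1 Background: Private Testing of Product Distributions

Coordinate $i\in[d]$ takes values in a finite alphabet $A_i$ with $|A_i|\ge2$. We regard the alphabets as disjoint and call their union $A$. For a symbol $a\in A_i$, write $p_a=P_i(a)$ and $q_a=Q_i(a)$. The two parameters of the reference that matter are
$$D=|A|\qquad\text{and}\qquad b=\min\{D,\ 1/\min_a q_a\}.$$
On $[k]^d$ we have $D=dk$.

Let $\alpha,\varepsilon\in(0,1]$, $\beta\in(0,1/3]$ and $L=\ln(1/\beta)$. A *tester* for $Q$ is an algorithm that is $\varepsilon$-differentially private on all datasets and has the following property. With probability at least $1-\beta$, it accepts i.i.d. samples from $Q$ and rejects i.i.d. samples from any product $P$ with $d_{\rm TV}(P,Q)\ge\alpha$. Let $\mathrm{SC}(Q,\alpha,\beta)$ be the least number of samples for which a tester exists.

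For $\beta=1/3$, the following bounds are known.

| Reference | Samples | Source |
|---|---|---|
| Balanced, linear time | $O(\frac{\sqrt d}{\alpha^2})+\tilde O(\frac{\sqrt d}{\alpha\varepsilon})$ | [CKMUZ20] |
| Balanced, polynomial time | $\tilde O(\frac{\sqrt d}{\alpha^2}+\frac{d^{1/4}}{\alpha\varepsilon})$ | [Nar22] |
| Balanced | $\tilde\Theta(\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon})$ | [Nar22] |
| Extreme, worst case | $\tilde\Theta(\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt d}{\alpha\sqrt\varepsilon}+\frac1{\alpha\varepsilon})$ | [CKMUZ20, ASZ18] |

For a general reference, we know only of bounds from generic methods. Sample-and-aggregate [NRS07] gives $O(\sqrt D/(\alpha^2\varepsilon))$. In the Boolean case, learning $P$ privately gives $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ [KLSU19].

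### 1.2 Our Results

#### 1.2.1 Optimal Sample Complexity

Define
$$n^*(D,b)=\underbrace{\frac{\sqrt{DL}+L}{\alpha^2}}_{\text{without privacy}}+\underbrace{\frac{D^{1/3}L^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{bL}}{\alpha\sqrt\varepsilon}+\frac{L}{\alpha\varepsilon}}_{\text{cost of privacy}}.$$

**Theorem 1.1.** *Every product distribution $Q$ has a tester that uses $O(n^*(D,b))$ samples. The implied constant is absolute.*

**Theorem 1.2.** *There is an absolute constant $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. For all $d\ge1$, $k\ge2$ and $b\in[k,dk]$, some product distribution $Q$ on $[k]^d$ with parameter $b$ has $\mathrm{SC}(Q,\alpha,\beta)=\Omega(n^*(dk,b))$. One may take $Q$ uniform when $b=k$, and $Q=\mathrm{Ber}(1/b)^{\otimes d}$ when $k=2$.*

For example, let $Q=\mathrm{Ber}(d^{-1/2})^{\otimes d}$ and $\varepsilon=d^{-1/2}$, with $\alpha$ and $\beta$ small constants. Both generic methods use about $d$ samples, whereas the answer is $\Theta(d^{2/3})$.

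Taking $b=O(1)$ removes the logarithmic factors from the upper bound of [Nar22]. By the reduction in [CKMUZ20, Section 3], the same holds for Gaussians with known covariance. Taking $b=D$ shows that the rate for extreme references is the worst case over all Boolean references.

#### 1.2.2 Polynomial Time

**Theorem 1.3.** *For $\beta=1/3$, every product distribution $Q$ has a polynomial-time tester that uses*
$$\tilde O\left(\frac{\sqrt D}{\alpha^2}+\frac{D^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt b}{\alpha\sqrt\varepsilon}+\frac1{\alpha^2\varepsilon}\right)$$
*samples. This is $\tilde O(n^*(D,b))$ whenever $D\ge1/(\alpha^2\varepsilon)$.*

For smaller $D$, this bound can exceed the optimum by up to a factor $1/\alpha$, in addition to the logarithms.

#### 1.2.3 Individual Boolean References

Testing any Boolean reference splits into a problem as hard as uniformity testing and a problem in which a sample has at most one nonzero coordinate in expectation. Relabel so that $Q=\bigotimes_i\mathrm{Ber}(q_i)$ with $\frac12\ge q_1\ge\dots\ge q_d$. Let $h$ be the least index with $\sum_{i>h}q_i\le1$, and let $Q_{>h}$ be the marginal on the coordinates after $h$.

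**Theorem 1.4.** *If $h\ge1$ and $\alpha\le\alpha_0$, then*
$$\Omega\big(n^*(h,1)+\mathrm{SC}(Q_{>h},\alpha,\beta)\big)\le \mathrm{SC}(Q,\alpha,\beta)\le O\big(n^*(h,1)+\mathrm{SC}(Q_{>h},\alpha/2,\beta/2)\big).$$

### 1.3 Techniques

**Two obstacles.** The testers of [CKMUZ20, Nar22] start from a quadratic statistic and build a low-sensitivity function that agrees with it on typical datasets. Exact agreement forces the sensitivity to cover the most influential of the $n$ records, which costs logarithmic factors. For an unbalanced reference there is a second problem. The statistic must give symbol $a$ weight $1/q_a$, so an alternative that inflates a rare symbol makes even typical records very influential.

**Low sensitivity by construction.** We do not ask for agreement on typical data. We define statistics that have constant sensitivity on all inputs, and prove only that their expectations separate the hypotheses. When $n=O(D)$, we take a soft minimum over sub-datasets of a soft maximum over their subsets. When $n\gg D$, we use a log-partition function of bounded scores.

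**Adding one symbol at a time.** We cannot compute these expectations, so we compare them by a hybrid argument. We encode the data as a matrix of signs with one column per symbol, and switch on the bias of one column at a time. Our statistics are unchanged when a column is negated, so the effect of a small bias is of second order. This makes a crude $L^2$ approximation of the column's contribution accurate enough. Very distant alternatives, for which the approximation fails, are caught by a second statistic.

**A semidefinite game.** For Theorem 1.3, we let a minimizing player and a maximizing player each delete records at a fixed price. The semidefinite relaxation of this game is bilinear. Its value is efficiently computable and still has low sensitivity.

### 1.4 Related Work

Non-private identity testing of product distributions was settled in [CDKS17, DP17] for bits and in [BGKV21] for larger alphabets. These papers also mix the marginals with uniform noise, as we do in Section 3. Private testing of univariate distributions was studied in [ASZ18, ADR18]. Private U-statistics are the subject of [CLPS24], and [Hun26] uses private quadratic statistics for signal detection in regression.

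Several of our ingredients come from earlier work.

- Combining a gap in expectation with bounded differences is the method of [DGPP18, DGKPP21, ASZ18]. Our centering is the one used in permutation tests.
- The per-symbol statistic in Lemma 2.3 is that of the closeness tester of [CDVV14].
- Reducing sensitivity by evaluating a function on sub-datasets appears in [CD20, LRSS25].
- Adding one column to a Gibbs measure is a form of the cavity method [Tal11].
- Low-sensitivity semidefinite scores appear in [HKM22]. Spectral and row-sum conditions like those in Section 4.2 are used for robust mean testing in [CHLLN23].
- Our lower bound combines Paninski's prior [Pan08], the coupling method of [ASZ18], and Marton's sequential coupling [Mar86].

## 2 Preliminaries

Throughout, $c,C>0$ are absolute constants that may change from line to line.

### 2.1 Differential Privacy

An algorithm is *$\varepsilon$-differentially private* if replacing one record changes the probability of every output event by a factor of at most $e^\varepsilon$. The *sensitivity* of a real function is the most that it can change when one record is replaced. Adding $\mathrm{Lap}(\sigma/\varepsilon)$ noise to a function of sensitivity $\sigma$ is $\varepsilon$-differentially private [DMNS06]. Randomizing each record separately beforehand preserves privacy, as one sees by fixing the coins.

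**Lemma 2.1.** *Split the records into $N$ groups. Suppose that $T_1$ and $T_2$ change by at most $4$ when one group is replaced. Suppose that both have mean $0$ under $Q$, and that under every alternative one of them has mean at least $\Lambda$. If $\Lambda\ge C(\sqrt{NL}+L/\varepsilon)$, then rejecting when $\max(T_1,T_2)+\mathrm{Lap}(4/\varepsilon)>\Lambda/2$ gives a tester.*

*Proof.* The maximum has sensitivity at most $4$, which gives privacy. By McDiarmid's inequality, each $T_i$ is within $\Lambda/5$ of its mean except with probability $\beta/3$. The noise has magnitude at most $\Lambda/5$ except with probability $\beta/3$. ∎

### 2.2 Useful Probabilistic Facts

We use three published results.

- **Halfspaces** [Ver18, Section 8.3]. For $m$ i.i.d. points from a law $\nu$ on $\mathbb R^D$, we have $\mathbb E\sup_E|\#\{\text{points in }E\}-m\nu(E)|\le C\sqrt{mD}$, where $E$ ranges over open halfspaces.
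- **Negative association** [DR98]. Let $m_a$ be the bin counts when balls are thrown independently, possibly with different distributions. Then $\mathbb E\prod_ag_a(m_a)\le\prod_a\mathbb Eg_a(m_a)$ for nonnegative nonincreasing functions $g_a$.
- **Bernstein's inequality** [Tro12]. Let $X_i$ be independent symmetric $n\times n$ matrices with $\|X_i\|\le\sigma$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\|\sum_i(X_i-\mathbb EX_i)\|\le C(\sqrt{vt}+\sigma t)$ except with probability $2ne^{-t}$. In particular, a sum of independent scalars in $[0,\sigma]$ with mean $\mu$ lies in $[\mu/2-C\sigma t,\,2\mu+C\sigma t]$ except with probability $2e^{-t}$.

Write $\omega(x)=\min(x,x^2)$.

**Lemma 2.2.** *Let $m\sim\mathrm{Bin}(n,r)$ with $n\ge2$, and let $t\in[0,1]$. Then $\mathbb Ee^{-t(m-1)_+}\le e^{-ct\,\omega(nr)}$ and $c\,\omega(nr)\le\mathbb E(m-1)_+\le\omega(nr)$.*

*Proof.* If $nr\ge4$, the first expectation is at most $e^t\,\mathbb Ee^{-tm}\le e^{t-tnr/2}\le e^{-tnr/4}$. If $nr<4$, it is at most $1-\frac t2\Pr[m\ge2]$. Splitting the trials into two halves gives $\Pr[m\ge2]\ge(1-e^{-nr/3})^2\ge c(nr)^2$.

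The lower bound on the mean follows by Jensen's inequality. The upper bound follows from $(m-1)_+\le\min\{m,\binom m2\}$. ∎

**Lemma 2.3.** *Let $z$ be a sum of $m$ independent signs, each with mean $\gamma$. Put $\phi=(z^2-m)/m$, with $\phi=0$ if $m=0$, and put $\mu=\gamma^2(m-1)_+$. Then $\phi=0$ when $m\le1$, $\mathbb E\phi=\mu$, and for $|t|\le c$,*
$$\ln\mathbb Ee^{t\phi}\le t\mu+Ct^2\big(\mu+\mathbf 1\{m\ge2\}\big).$$

*Proof.* The first two claims are direct. For $m\ge2$, write $z=m\gamma+\sqrt m\,\xi$, where $\xi$ is centered and $1$-subgaussian. Then $\phi-\mu=2\gamma\sqrt m\,\xi+(\xi^2-\mathbb E\xi^2)$, and the last term is centered and subexponential. Cauchy–Schwarz gives $\ln\mathbb Ee^{t(\phi-\mu)}\le4t^2\gamma^2m+Ct^2$. Finally, $\gamma^2m\le2\mu$. ∎

## 3 From Product Distributions to Biased Signs

All our testers begin with two randomized maps, applied to each record separately.

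**Flattening.** Independently for each $i$, replace coordinate $i$ by a uniform symbol of $A_i$ with probability $|A_i|/(4D)$. No coordinate is replaced with probability at least $3/4$. This channel therefore multiplies the $\ell_1$ norm of any signed measure by at least $\frac34-\frac14=\frac12$. Each new reference probability is at least $\max\{1/(4D),\min_aq_a\}$. After halving $\alpha$, we may assume in Sections 3 and 4 that
$$p_a>0\quad\text{and}\quad q_a\ge\frac1{4b}\ge\frac1{4D}\qquad\text{for all }a.$$

**Encoding.** Given a record $X$, draw $X'\sim Q$ and form a vector in $\{-1,0,1\}^A$ with $d$ blocks. Independently for each $i$, block $i$ is $e_{X_i}$, $-e_{X'_i}$ or $0$, each with probability $1/3$. Entry $a$ then equals $\pm1$ with probability $r_a(1\pm\gamma_a)/2$, where
$$r_a=\frac{p_a+q_a}3,\qquad\gamma_a=\frac{p_a-q_a}{p_a+q_a}.$$
Call $a$ *light* if $\gamma_a\le1/2$, and *heavy* otherwise. We always have $r_a\ge q_a/3$, and light symbols have $r_a\le4q_a/3$.

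The encoded dataset is a matrix $Y$ with rows $Y^{(1)},\dots,Y^{(n)}$. For $B\subseteq A$, let $\nu_B$ be the law of a row after the signs outside $B$ are replaced by independent uniform signs. Thus $\nu_A$ is the actual law. Let $\nu^*$ be the law of a row when $P=Q$. Randomizing signs preserves $\nu^*$, so
$$d_{\rm TV}(\nu_B,\nu^*)\le d_{\rm TV}(P,Q)\qquad\text{for all }B.\tag{1}$$

**Lemma 3.1.** *If $y\sim\nu_A$, then $d_{\rm TV}(y,-y)\ge d_{\rm TV}(P,Q)/3$. If moreover $d_{\rm TV}(P,Q)\ge\alpha$, then for every $t>0$,*
$$\chi:=\sum_ar_a\gamma_a^2\ge\frac{\alpha^2}{18},\qquad\sum_ar_a\min(|\gamma_a|,t\gamma_a^2)\ge c\min(\alpha,t\alpha^2).$$

*Proof.* The positive entries of $y$ reveal a random set $I\subseteq[d]$ and a sample from the marginal $P_I$. The positive entries of $-y$ reveal a set with the same law and a sample from $Q_I$. The set $I$ is distributed as one part of a uniformly random partition of $[d]$ into three parts. Total variation is subadditive over products, so $\mathbb E\,d_{\rm TV}(P_I,Q_I)\ge d_{\rm TV}(P,Q)/3$. This proves the first claim.

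Since $\nu_\emptyset$ is symmetric, for every $B\subseteq A$ we get
$$\frac\alpha3\le2d_{\rm TV}(\nu_A,\nu_{A\setminus B})+2d_{\rm TV}(\nu_{A\setminus B},\nu_\emptyset)\le\sum_{a\in B}r_a|\gamma_a|+\Big(2\sum_{a\notin B}r_a\gamma_a^2\Big)^{1/2}.$$
The first term uses subadditivity. The second uses Pinsker's inequality, with the KL divergence of each block bounded by its chi-squared divergence. Now take $B=\emptyset$ and $B=\{a:t|\gamma_a|>1\}$. ∎

**Centering and gains.** For a statistic $F$, let $F^\circ(Y)$ be $F(Y)$ minus the average of $F$ over all choices of signs for the nonzero entries of $Y$. Centering at most doubles the sensitivity. We have
$$\mathbb EF^\circ=\mathbb E_{\nu_A^n}F-\mathbb E_{\nu_\emptyset^n}F,$$
which is $0$ when $P=Q$. Adding the symbols one at a time writes this difference as a sum of *gains* $\mathbb E_{\nu_{B\cup\{a\}}^n}F-\mathbb E_{\nu_B^n}F$, one for each $a$.

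We use the following notation to study a gain. Fix $B$ and $a\in A_i\setminus B$. Let $Y^-$ be $Y$ with column $a$ set to zero. It has the same law under both hybrids. Let $R$ be the set of rows of $Y^-$ whose block $i$ is zero. Each row lies in $R$ with probability at least $1/3$, so $\Pr[|R|<n/4]\le e^{-n/72}$.

Given $Y^-$, column $a$ is a vector $y$ supported on $R$. Its entries there are i.i.d., with
$$\Pr[y_j=\pm1]=\rho\,\frac{1\pm\gamma}2,\qquad\rho=\frac{r_a}{r_a+1/3}\in[r_a,3r_a].$$
Here $\gamma=\gamma_a$ under $\nu_{B\cup\{a\}}$, and $\gamma$ is replaced by $0$ under $\nu_B$. Write $\mathbb E_\gamma$ and $\mathbb E_0$ for these two conditional expectations, and put
$$f(y)=F(Y)-F(Y^-),\qquad s=n\rho\gamma^2.$$
The gain is the expectation over $Y^-$ of $\mathbb E_\gamma f-\mathbb E_0f$.

**Lemma 3.2.** *If $g(-y)=g(y)$ for all $y$, then $|\mathbb E_\gamma g-\mathbb E_0g|\le se^s(\mathbb E_0g^2)^{1/2}$.*

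*Proof.* Let $w$ be the density, relative to bias $0$, of the equal mixture of the laws with biases $\gamma$ and $-\gamma$. The difference equals $\mathbb E_0[(w-1)g]$. Also
$$\mathbb E_0w^2=\tfrac12\big[(1+\rho\gamma^2)^{|R|}+(1-\rho\gamma^2)^{|R|}\big]\le\cosh s\le1+s^2e^s.$$
Apply Cauchy–Schwarz. ∎

## 4 Identity Testing for Arbitrary Product Distributions

### 4.1 An Optimal but Inefficient Tester

Let $\eta>0$ be a sufficiently small absolute constant. The constants $c,C$ below do not depend on $\eta$.

> **Algorithm 1.**
> 1. Flatten and encode the records to obtain $Y$.
> 2. If $n\le D/\eta^6$, take $T_1,T_2,\Lambda$ from Proposition 4.2. Otherwise take them from Proposition 4.3.
> 3. Reject if and only if $\max(T_1,T_2)+\mathrm{Lap}(4/\varepsilon)>\Lambda/2$.

#### 4.1.1 Small Samples

Let $U,V$ be independent uniformly random subsets of $[N]$. For any function $H:2^{[N]}\to\mathbb R$, define
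$$Z(U)=\mathbb E_V\,e^{H(U\cap V)},\qquad\Phi(H)=-\ln\mathbb E_U[1/Z(U)].$$

**Lemma 4.1.**

1. *If $H$ and $H'$ agree on all sets omitting some fixed $j$, then $|\Phi(H)-\Phi(H')|\le\ln3$.*
2. *For each $H$ there is a distribution on sets $W\subseteq[N]$, with expectation denoted $\langle\cdot\rangle$, such that for every function $h$,*
$$-\ln\langle e^{-h}\rangle\le\Phi(H+h)-\Phi(H)\le\ln\langle e^h\rangle.\tag{2}$$
*Its density relative to the law of $U\cap V$ is at most $e^{4\|H\|_\infty}$.*

*Proof.* For $j\notin U$ we have $Z(U\cup\{j\})\ge Z(U)/2$, because $V$ omits $j$ with probability $1/2$. Hence $e^{-\Phi(H)}$ is between $\frac12$ and $\frac32$ times $\mathbb E[1/Z(U)\mid j\notin U]$. The latter is the same for $H$ and $H'$, which proves part 1.

For part 2, draw $U$ with weight $1/Z(U)$, then draw $V$ with weight $e^{H(U\cap V)}$, and set $W=U\cap V$. Each step has density at most $e^{2\|H\|_\infty}$. By construction,
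$$\Phi(H+h)-\Phi(H)=-\ln\big\langle1/\langle e^h\mid U\rangle\big\rangle.$$
Jensen's inequality for $x\mapsto1/x$, applied to the inner or the outer average, gives the two bounds. ∎

Suppose $n\le D/\eta^6$, and set
$$\Delta=\frac{\sqrt{nD}+4b}{\eta^4},\quad\kappa_a=\frac{\max(n,1/q_a)}\Delta,\quad\Lambda_0=\frac{n^2\alpha^2}\Delta,\quad N=\Big\lceil\max\Big(\Lambda_0,\frac{n^2D}{\eta^2\Delta^2}\Big)\Big\rceil.$$
Then $\kappa_a\le\eta$ and $N\le n$. Split the rows into $N$ groups, each of size between $n/(2N)$ and $2n/N$.

For $W\subseteq[N]$, let $m_a(W)$ be the number of nonzero entries of column $a$ in the groups $W$. Let $\phi_a(W)$ be the statistic of Lemma 2.3 computed from those entries. Define
$$H(W)=\sum_a\kappa_a\phi_a(W),\qquad F(Y)=\Phi(H).$$

**Proposition 4.2.** *Let $T_1=F^\circ$ and $T_2=F-\mathbb E_{(\nu^*)^n}F$. Both have mean $0$ under $Q$ and change by at most $4$ when a group is replaced. If $\Lambda_0\ge\eta^{-2}$ and $d_{\rm TV}(P,Q)\ge\alpha$, then one of them has mean at least $\Lambda=c\eta\Lambda_0$.*

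*Proof.* The sensitivity claim follows from Lemma 4.1. For the gap, note that $n\ge N\ge\eta^{-2}$. Put
$$g_a=\kappa_a\gamma_a^2\,\omega(nr_a),\qquad g=\sum_ag_a.$$
Since $r_a\ge q_a/3$, we have $\kappa_a\omega(nr_a)\ge n^2r_a/(3\Delta)$. Lemma 3.1 then gives $g\ge\Lambda_0/54$.

Define the random quantities
$$G_B(W)=\sum_{a\in B}\kappa_a\gamma_a^2(m_a(W)-1)_+,\qquad\mathcal V=\sum_{a\text{ light}}\kappa_a^2\,\mathbf 1\{m_a([N])\ge2\},$$
and write $G=G_A$. Lemma 2.2 gives $\mathbb EG([N])\le g$. A light column has two or more nonzero entries with probability at most $\min(1,nq_a)^2$. Hence $\mathbb E\mathcal V\le n^2D/\Delta^2\le\eta^2N$.

For heavy $a$ we have $\kappa_a^2\mathbf 1\{m\ge2\}\le4\eta\kappa_a\gamma_a^2(m-1)_+$. Given the positions of the nonzero entries, all signs are independent. So under $\nu_B^n$, Lemma 2.3 gives
$$\ln\mathbb E\big[e^{tH(W)}\mid\text{positions}\big]\le tG_B(W)+Ct^2\big(\eta G(W)+\mathcal V\big)\qquad\text{for }|t|\le c/\eta.\tag{3}$$
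The same bound holds if a column outside $B$ is omitted from $H$.

**Distant alternatives: $g>\eta N$.** Apply (2) with base function $0$ and increment $H$, so that $W=U\cap V$. Under $Q$, the upper bound in (2), Jensen's inequality and (3) give $\mathbb EF\le C\eta^2N$. Under $P$, the lower bound gives in the same way
$$\mathbb EF\ge-C\eta^2N-\ln\mathbb E_W\mathbb E\,e^{-G(W)/2}.$$
Except with probability $e^{-N/32}$, the set $W$ has at least $N/8$ groups and hence at least $n/16$ rows. For such $W$, negative association and Lemma 2.2 give $\mathbb Ee^{-G(W)/2}\le e^{-cg}$. Thus $\mathbb ET_2\ge c\eta N-C\eta^2N-1$, which suffices for small $\eta$.

**Nearby alternatives: $g\le\eta N$.** We show that the gain of each symbol $a$ is at least $cg_a$. Summing then gives $\mathbb ET_1\ge cg\ge c\Lambda_0$.

Let $H^-$ be $H$ without column $a$. Apply (3) with $t=\pm c/\eta$ to all $2^N$ sets, and bound the maximum of the exponentials by their sum. This yields
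$$\mathbb E\|H^-\|_\infty\le C\big(\eta N+g+\mathbb E\mathcal V/\eta\big)\le C\eta N.$$
Hence the event $\mathcal G=\{|R|\ge n/4,\ \|H^-\|_\infty\le N/2^{14}\}$, which depends only on $Y^-$, has probability at least $1/2$.

Let $\langle\cdot\rangle$ be the average that Lemma 4.1 assigns to $H^-$. Call $W$ *thin* if it contains fewer than $n/32$ rows of $R$. On $\mathcal G$, Hoeffding's inequality shows that $U\cap V$ is thin with probability at most $e^{-N/2048}$. By the density bound, on $\mathcal G$ we have
$$\pi:=\langle\mathbf 1\{W\text{ is thin}\}\rangle\le e^{-N/4096}.$$
Let $h(W)=\kappa_a\phi_a(W)$, so that $f=\Phi(H^-+h)-\Phi(H^-)$.

*Case $s\le1$.* By (2), $1-\langle e^{-h}\rangle\le f\le\langle e^h\rangle-1$. Hence $|f-\langle h\rangle|\le\langle h^2e^{|h|}\rangle$. Lemma 2.3 with $\gamma=0$ then gives
$$\mathbb E_0(f-\langle h\rangle)^2\le\langle\mathbb E_0\,h^4e^{2|h|}\rangle\le C\kappa_a^4\min(1,n\rho)^2,$$
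since $h=0$ unless the column has at least two nonzero entries. The function $f-\langle h\rangle$ is even in $y$. By Lemma 3.2, its two conditional expectations differ by at most $C\kappa_a^2s\min(1,n\rho)\le C\eta g_a$.

For the main term,
$$\mathbb E_\gamma\langle h\rangle-\mathbb E_0\langle h\rangle=\kappa_a\gamma^2\big\langle\mathbb E_0(m_a(W)-1)_+\big\rangle.$$
This is always nonnegative, and it is at least $cg_a$ on $\mathcal G$ by Lemma 2.2. So the gain is at least $(c/2-C\eta)g_a$.

*Case $s>1$.* Now $g_a\ge c\kappa_a$, so $\kappa_a^2\le C\eta g_a$. By (2), Jensen's inequality and Lemma 2.3,
$$\mathbb E_0f\le C\kappa_a^2,\qquad\mathbb E_\gamma f\ge-C\kappa_a^2-\ln\big\langle\mathbb E_0\,e^{-\kappa_a\gamma^2(m_a(W)-1)_+/2}\big\rangle.$$
The average inside the logarithm is always at most $1$. On $\mathcal G$, Lemma 2.2 bounds it by $\pi+(1-\pi)u^2$, where $u=e^{-cg_a}$. Since $g_a\le\eta N$, we have $\pi\le u/2$. Therefore
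$$\pi+(1-\pi)u^2\le u^2+u(1-u)=u.$$
Again the gain is at least $(c/2-C\eta)g_a$. ∎

#### 4.1.2 Large Samples

Suppose $n>D/\eta^6$, and set
$$\lambda=\frac1\eta\sqrt{\frac Dn}\le\eta^2,\qquad\tau_a^2=\frac{\eta^2}{\lambda^2nq_a}\le4\eta^4.$$
Let $\theta\in\mathbb R^A$ have independent entries $\theta_a\sim\mathcal N(0,\tau_a^2)$. With $\psi=\tanh$, define
$$J(\theta)=\sum_{j=1}^n\psi(\theta\cdot Y^{(j)}),\qquad F(Y)=\ln\mathbb E_\theta\,e^{\lambda J(\theta)}.$$
Also define the discrepancy over open halfspaces $E$,
$$\mathrm{disc}(Y)=\sup_E\big|\#\{j:Y^{(j)}\in E\}-n\nu^*(E)\big|.$$

**Proposition 4.3.** *Let $T_1=F^\circ/\lambda$ and $T_2=\mathrm{disc}-\mathbb E_{(\nu^*)^n}\mathrm{disc}$. Both have mean $0$ under $Q$ and sensitivity at most $4$. If $d_{\rm TV}(P,Q)\ge\alpha$, then one of them has mean at least $\Lambda=cn\min(\alpha,\eta^3\alpha^2\sqrt{n/D})$.*

*Proof.* The sensitivity claim follows from $|\psi|\le1$.

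**Distant alternatives.** We have $\nu_A(y)/\nu_A(-y)=\prod_a(p_a/q_a)^{y_a}$, so $E=\{y:\nu_A(y)>\nu_A(-y)\}$ is cut out by a halfspace. Lemma 3.1 gives $\nu_A(E)-\nu_A(-E)\ge d_{\rm TV}(P,Q)/3$, whereas $\nu^*(E)=\nu^*(-E)$. Therefore
$$\mathbb ET_2\ge\tfrac n6\,d_{\rm TV}(P,Q)-C\sqrt{nD}.$$
This is at least $n\alpha/12$ unless $d_{\rm TV}(P,Q)\le C\sqrt{D/n}$, which we assume from now on.

We will show that the gain of each symbol $a\in A_i$ is at least $cg_a$, where now
$$g_a=n\rho\min(\lambda|\gamma|,\eta^2\gamma^2).$$
Summing, dividing by $\lambda$, and applying Lemma 3.1 with $t=\eta^2/\lambda$ then proves the proposition.

**A good event.** Let $\xi$ be a smooth odd function with integrable derivative. Write $\xi(u)=\xi(-\infty)+\int\xi'(t)\mathbf 1\{u>t\}\,dt$. Since $\nu^*$ is symmetric, for every $\theta$ we get
$$\Big|\sum_j\xi(\theta\cdot Y^{(j)})\Big|\le\mathrm{disc}(Y)\int|\xi'|.\tag{4}$$
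Let $J^-$ be $J$ computed from $Y^-$, which amounts to setting $\theta_a=0$. By (4), both $|J|$ and $|J^-|$ are at most $2\,\mathrm{disc}(Y)$. Hence $|f|\le4\lambda\,\mathrm{disc}(Y)$.

Let $\Gamma$ be the discrepancy of the $|R|$ rows in $R$, with block $i$ deleted from these rows and from $\nu^*$. The set $R$ is independent of the other blocks. By (1) and the halfspace bound, both $\mathrm{disc}(Y)$ and $\Gamma$ (the latter conditionally on $R$) have mean at most $C\sqrt{nD}=C\eta\lambda n$ under either hybrid. Define the following event, which depends only on $Y^-$:
$$\mathcal G=\Big\{|R|\ge n/4,\quad\sup_\theta|J^-(\theta)|\le\lambda n,\quad\Gamma\le\lambda n\Big\}.$$
McDiarmid's inequality gives $\Pr[\mathcal G^c]\le Ce^{-cD/\eta^2}$ and $(\mathbb Ef^4)^{1/4}\le C\lambda\sqrt{nD}=CD/\eta$. So under either hybrid,
$$\big(\mathbb E[f^2\mathbf 1_{\mathcal G^c}]\big)^{1/2}\le C(D/\eta)e^{-cD/\eta^2}\le C\eta^3.\tag{5}$$

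**Many rows have a small score.** Fix $Y^-$ in $\mathcal G$. Let $\langle\cdot\rangle$ denote the average over the law of $\theta$ tilted by $e^{\lambda J^-}$. Under this law, $x:=\theta_a$ is still $\mathcal N(0,\tau_a^2)$ and independent of the other entries. The tilt has density at most $e^{2\lambda^2n}$, so Jensen's inequality gives
$$\Big\langle\sum_{a'}\frac{\theta_{a'}^2}{\tau_{a'}^2}\Big\rangle\le4\ln\Big\langle\exp\Big(\sum_{a'}\frac{\theta_{a'}^2}{4\tau_{a'}^2}\Big)\Big\rangle\le8\lambda^2n+2D\le10\lambda^2n.$$
Equivalently, $\langle\sum_{a'}q_{a'}\theta_{a'}^2\rangle\le10\eta^2$.

For $j\in R$, let $t_j$ be the inner product of $\theta$ with row $j$ of $Y^-$. Let $k=\#\{j\in R:|t_j|\le1\}$. Chebyshev's inequality under $\nu^*$ gives $|R|-k\le n\sum_{a'}q_{a'}\theta_{a'}^2+2\Gamma$. Hence
$$\langle k\rangle\ge n/8.\tag{6}$$

**The effect of the column.** Put $\bar x=\min(|x|,1)$ and
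$$e_j=\frac{\psi(t_j+x)+\psi(t_j-x)}2-\psi(t_j),\qquad o_j=\frac{\psi(t_j+x)-\psi(t_j-x)}2.$$
Then $f=\ln\langle e^S\rangle$, where
$$S=S_e+S_o,\qquad S_e=\lambda\sum_{j\in R}|y_j|e_j,\qquad S_o=\lambda\sum_{j\in R}y_jo_j.$$
Negating $x$ fixes $S_e$ and negates $S_o$, so $f$ is even in $y$.

We have $|e_j\pm o_j|\le2\bar x$. Every $o_j$ has the sign of $x$, and $|o_j|\ge c\bar x$ when $|t_j|\le1$. As a function of $t_j$, the quantity $e_j$ is odd, and its derivative has $L^1$ norm at most $\min(x^2\int|\psi'''|,\,2\int|\psi'|)\le C\bar x^2$. The version of (4) for $\Gamma$ therefore gives
$$\Big|\sum_{j\in R}e_j\Big|\le C\bar x^2\lambda n.\tag{7}$$
For fixed $\theta$ and $|t|\le1/\lambda$, it follows that
$$\ln\mathbb E_0e^{tS}\le\rho\sum_{j\in R}\big(e^{t\lambda e_j}\cosh(t\lambda o_j)-1\big)\le C(|t|+t^2)\,\rho\lambda^2n\,\bar x^2.\tag{8}$$
If $a$ is light, then $\rho\lambda^2n\bar x^2\le4\eta^2(x/\tau_a)^2$. Exponentiate (8) and average over $\theta$, first with $t=\pm c/\eta$ and then with $t=1$. This gives
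$$\langle\mathbb E_0e^{c|S|/\eta}\rangle\le3\quad\text{and}\quad\mathbb E_0f\le C\eta^2\qquad\text{for light }a.\tag{9}$$

**A lower bound for strong signals.** Let $x_0\in[-1,1]$ have the sign of $\gamma$. Let $\langle\cdot\rangle'$ be the average in which $x$ is instead drawn from $\mathcal N(x_0,\tau_a^2)$. A change of measure and Jensen's inequality give $f\ge\langle S\rangle'-x_0^2/(2\tau_a^2)$.

Under the shifted law, $o_j$ has mean $\frac12\mathbb E[\psi(t_j+z+x_0)-\psi(t_j+z-x_0)]$, where $z\sim\mathcal N(0,\tau_a^2)$. This has the sign of $x_0$, and its magnitude is at least $c|x_0|$ when $|t_j|\le1$. Also $\mathbb E_\gamma S=\lambda\rho\sum_j(e_j+\gamma o_j)$. Using (6), (7) and $q_a\le3\rho$, we obtain
$$\mathbb E_\gamma f\ge c\lambda n\rho|\gamma x_0|-C\rho\lambda^2n\big(x_0^2/\eta^2+\tau_a^2\big).$$
Choose $|x_0|$ to be a small constant times $\min(1,\eta^2|\gamma|/\lambda)$. Then
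$$\mathbb E_\gamma f\ge cg_a-C\rho\lambda^2n\tau_a^2.\tag{10}$$

**The gain.** Note that $\rho\lambda^2n\ge1/(12\eta^2)\ge1$ and $\Pr[\mathcal G]\ge1/2$. Let $s_0\ge1$ be a large absolute constant, chosen before $\eta$.

*Case 1: $a$ is heavy.* By (5), (8) with $t=1$, and (10), the gain is at least $cg_a-C\rho\lambda^2n$. Here $g_a\ge n\rho\lambda/4$, so the gain is at least $(c-C\lambda)g_a$.

*Case 2: $a$ is light and $s>s_0$.* By (5), (9) and (10), the gain is at least $cg_a-C\eta^2$. Here $g_a=\min(\sqrt{s\rho\lambda^2n},\eta^2s)\ge\eta^2s_0$ once $\eta^2s_0\le1$. So the gain is at least $(c-C/s_0)g_a$.

*Case 3: $a$ is light and $s\le s_0$.* Taylor expansion of $t\mapsto\ln\langle e^{tS}\rangle$ gives
$$f=\langle S_e\rangle+\tfrac12\big(\langle S_e^2\rangle-\langle S_e\rangle^2\big)+\tfrac12\langle S_o^2\rangle+\mathrm{err},\qquad|\mathrm{err}|\le C\langle|S|^3e^{|S|}\rangle\langle e^{|S|}\rangle.$$
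We used that $\langle S_o\rangle=\langle S_eS_o\rangle=0$, and that the third derivative is a third central moment under the law tilted by $e^{tS}$.

The first two terms depend only on the $|y_j|$, so they have the same mean under $\mathbb E_\gamma$ and $\mathbb E_0$. The remainder is even in $y$. By Cauchy–Schwarz, Jensen's inequality and (9), it satisfies $\mathbb E_0\mathrm{err}^2\le C\eta^6$. For the third term, (6) gives
$$\mathbb E_\gamma\langle S_o^2\rangle-\mathbb E_0\langle S_o^2\rangle=\lambda^2\rho^2\gamma^2\Big\langle\sum_{j\ne l}o_jo_l\Big\rangle\ge c\lambda^2\rho^2\gamma^2\langle\bar x^2\rangle\langle k(k-1)\rangle\ge c\lambda^2\rho^2\gamma^2\tau_a^2n^2\ge c\eta^2s.$$
Apply Lemma 3.2 to $\mathrm{err}$ on $\mathcal G$, and to $f$ on $\mathcal G^c$, where (5) controls it. The gain is at least $(c-Ce^{s_0}\eta)\eta^2s$. Since $g_a\le\eta^2s$, this suffices for small $\eta$. ∎

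**Proof of Theorem 1.1.** Let $n$ be a sufficiently large constant multiple of $n^*(D,b)$. We check the condition of Lemma 2.1.

Suppose $n\le D/\eta^6$. The first two privacy terms of $n^*$ make $\Lambda_0$ an arbitrarily large multiple of $L/\varepsilon$, and hence also of $\sqrt{\Lambda_0L}$. In particular $\Lambda_0\ge\eta^{-2}$. The term $\sqrt{DL}/\alpha^2$ makes $\Lambda_0$ an arbitrarily large multiple of $n\sqrt{DL}/\Delta$. By the definition of $N$, we get $\Lambda\ge C(\sqrt{NL}+L/\varepsilon)$.

Suppose $n>D/\eta^6$, and let each record be its own group. We need both $n\alpha$ and $n^{3/2}\alpha^2/\sqrt D$ to be large multiples of both $\sqrt{nL}$ and $L/\varepsilon$. These four conditions are supplied by the terms $L/\alpha^2$, $L/(\alpha\varepsilon)$, $\sqrt{DL}/\alpha^2$ and $D^{1/3}L^{2/3}/(\alpha^{4/3}\varepsilon^{2/3})$. ∎

### 4.2 A Polynomial-Time Tester

In this subsection, $\ell$ is a sufficiently large constant times $\ln(nD)$, and $\Delta=\ell^3(\sqrt{nD}+n+b)$. For column $a$ of $Y$, denoted $y$, let $K_a$ be $yy^\top/q_a$ with its diagonal set to zero. Let $K=\sum_aK_a$.

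Let $\mathcal M$ be the set of symmetric $n\times n$ matrices $M$ with $M\succeq uu^\top$, where $u$ is the diagonal of $M$. This condition forces $u\in[0,1]^n$. Define
$$F(Y)=\min_{M\in\mathcal M}\ \max_{M'\in\mathcal M}\ \Big[\sum_{j,l}K_{jl}M_{jl}M'_{jl}+4\Delta(\operatorname{tr}M'-\operatorname{tr}M)\Big].$$
By the Schur complement, $\mathcal M$ is a convex body defined by a linear matrix inequality. The payoff is affine in each of $M$ and $M'$. So the ellipsoid method computes $F$ to additive error $\Delta$ in polynomial time.

> **Algorithm 2.**
> 1. Flatten the records.
> 2. For $k=0,\dots,\lceil\log_2d\rceil$, make a copy of the data in which each coordinate of each record is independently kept with probability $2^{-k}$, and otherwise redrawn from its marginal under $Q$. Encode the copy, and let $F_k$ be its value of $F$, computed to error $\Delta$.
> 3. Reject if and only if $\max_kF_k+\mathrm{Lap}(10\Delta/\varepsilon)>c_1n^2\alpha^2$, where $c_1$ is a small constant.

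**Lemma 4.4.** *The function $F$ has sensitivity at most $8\Delta$. Hence Algorithm 2 is $\varepsilon$-differentially private.*

*Proof.* The set $\mathcal M$ is closed under zeroing row and column $j$. Either player can do this at a cost of at most $4\Delta$, after which the payoff does not depend on record $j$. So $F$ is within $4\Delta$ of the value of the game in which row and column $j$ of $K$ are zero. That value is the same for datasets that differ only in record $j$. ∎

**Lemma 4.5.** *Let $K'$ be symmetric with $\|K'\|\le\Delta$ and $\|K'\mathbf 1\|_\infty\le\Delta$. Then every $M\in\mathcal M$ satisfies $|\operatorname{tr}(K'M)-\mathbf 1^\top K'\mathbf 1|\le3\Delta(n-\operatorname{tr}M)$.*

*Proof.* Let $w=\mathbf 1-u$. Write $M=\mathbf 1\mathbf 1^\top-\mathbf 1w^\top-w\mathbf 1^\top+E$, where $E=M-uu^\top+ww^\top\succeq0$. We have $\operatorname{tr}E=\|w\|_1=n-\operatorname{tr}M$, and the claim follows. ∎

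Put $t_a=nq_a+\ell$. Call $a$ *regular* if $np_a\le100t_a$, and let $K_{\rm reg}$ be the sum of $K_a$ over regular symbols. Every irregular symbol is heavy.

**Lemma 4.6.** *If $\chi\le1$, then with probability at least $1-1/(nD)$,*
$$F\ge\mathbf 1^\top K_{\rm reg}\mathbf 1+\frac{n^2}{14}\sum_{a\text{ irregular}}p_a.$$
*If $P=Q$, then with the same probability $F\le\mathbf 1^\top K\mathbf 1$.*

*Proof.* Let $m_a^\pm$ count the entries $\pm1$ in column $a$, and let $m_a=m_a^++m_a^-$. Let $S_j$ be the support of row $j$. Put $\sigma=4\ell(n+b)$, so that $n\le t_a/q_a\le\sigma$. By the scalar Bernstein inequality, the following all hold except with probability $1/(2nD)$.

- Every column has $m_a^-\le t_a$. Regular columns have $m_a\le102t_a$. Irregular columns have $m_a^+\ge np_a/7\ge14t_a$.
- Every row has $\sum_{a\in S_j}\gamma_a^2\le2\ell$, and so contains at most $8\ell$ heavy symbols.
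- $\sum_{a\text{ light}}m_a/q_a\le C(nD+b\ell)$.
- Every row has $\sum_{a\in S_j\text{ light}}(m_a-1)/q_a^2\le C(nD+\ell\sigma b)$.

For the last item, condition on the rows other than $j$, and suppose that their counts obey the upper bounds in the first and third items. The sum then has one independent term per block. Each term lies in $[0,C\sigma b]$, and the total mean is at most $C(nD+b\ell)$.

Together these bounds show that, for every $j$,
$$\sum_{a\in S_j\text{ regular}}\frac{m_a-1+\gamma_a^2m_a^2}{q_a^2}\le v:=C(nD+\ell\sigma^2),\qquad\sum_{a\in S_j\text{ regular}}\frac{\gamma_a^2m_a}{q_a}\le C\sigma\ell.\tag{11}$$

*Regular columns.* Condition only on the positions of the nonzero entries. Suppose that they satisfy (11) and that $m_a\le102t_a$ for regular $a$. The matrices $K_a$ are then independent, and the regular ones have norm and absolute row sums at most $C\sigma$.

The matrix $\mathbb EK_a^2$ has nonnegative entries. For $a\in S_j$, both its $j$th row sum and $\mathbb E(K_a\mathbf 1)_j^2$ equal $(m_a-1)(1+(m_a-2)\gamma_a^2)/q_a^2$. So $v$ bounds the variance parameter of $K_{\rm reg}$ and of each of its row sums. Also $\mathbb EK_{\rm reg}$ has nonnegative entries and row sums at most $C\sigma\ell$. Bernstein's inequality gives, except with probability $1/(2nD)$,
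$$\max\big(\|K_{\rm reg}\|,\ \|K_{\rm reg}\mathbf 1\|_\infty\big)\le C(\sqrt{v\ell}+\sigma\ell)\le\Delta.$$
Thus Lemma 4.5 applies to $K_{\rm reg}$. If $P=Q$, all symbols are regular, and choosing $M=\mathbf 1\mathbf 1^\top$ proves the second claim.

*Irregular columns.* Let $M\in\mathcal M$ have diagonal $u=\mathbf 1-w$. For an irregular column $y$,
$$q_a\operatorname{tr}(K_aM)\ge2t_a\,(y\cdot u)-t_a^2-\sum_j|y_j|u_j\ge t_a\Big(\sum_{j:y_j=1}u_j-3m_a^--t_a\Big)\ge t_a\Big(\frac{m_a^+}2-\sum_{j:y_j=1}w_j\Big).$$
The first step uses $y^\top My\ge(y\cdot u)^2\ge2t_a(y\cdot u)-t_a^2$. So the irregular columns together contribute at least $\frac{n^2}{14}\sum_{a\text{ irregular}}p_a-8\ell\sigma\|w\|_1$, and $8\ell\sigma\le\Delta$. Choose $M'=\mathbf 1\mathbf 1^\top$ and add the bound of Lemma 4.5. The penalty $4\Delta\|w\|_1$ covers both losses. ∎

**Proof of Theorem 1.3.** Choose $n$ so that $n\ge\ell\sqrt D/\alpha^2$ and $n^2\alpha^2\ge\ell\Delta/\varepsilon$. The stated bound allows this. The numerical error is then a negligible fraction of $n^2\alpha^2$, and so is the noise, with probability $0.99$.

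Let $\mu$ and $\Sigma$ be the mean and covariance of $(Y^{(1)}_a/\sqrt{q_a})_{a\text{ regular}}$. The statistic $\mathbf 1^\top K_{\rm reg}\mathbf 1$ has mean $n(n-1)\|\mu\|^2$ and variance at most
$$2n^2\|\Sigma\|_F^2+4n^3\|\mu\|^2\|\Sigma\|_F.$$
We have $\Sigma\preceq\operatorname{diag}(r_a/q_a)$ and $r_a/q_a=\frac23+\mu_a/\sqrt{q_a}$. Hence $\|\Sigma\|_F^2\le D+8b\|\mu\|^2$.

*Completeness.* If $P=Q$, the mean is $0$ and the variance is at most $2n^2D$. By Lemma 4.6 and Chebyshev's inequality, each copy has $F\le c_1n^2\alpha^2/2$ except with probability $O(\ell^{-2})+1/(nD)$. A union bound over the copies finishes this case.

*Soundness.* With $z=2^{-k}$, copy $k$ has
$$\chi=\frac13\sum_a\frac{z^2(p_a-q_a)^2}{2q_a+z(p_a-q_a)}\le zd.$$
This is at least $\alpha^2/18$ for $k=0$, and halving $z$ divides it by at most $6$. So some copy has $\alpha^2/18\le\chi\le1$. We now use the notation for that copy.

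Put $\mathcal E=\|\mu\|^2+\sum_{a\text{ irregular}}p_a$. Then $\mathcal E\ge\chi/3\ge\alpha^2/54$, and so $\|\Sigma\|_F\le C\sqrt D\,\mathcal E/\alpha^2\le Cn\mathcal E/\ell$. The variance is therefore at most $Cn^4\mathcal E^2/\ell$. By Lemma 4.6 and Chebyshev's inequality, $F\ge cn^2\mathcal E\ge2c_1n^2\alpha^2$ with probability at least $0.9$. ∎

## 5 Lower Bounds

In this section $Q$ is the original, unflattened reference. Theorems 1.2 and 1.4 both rest on the following proposition.

**Proposition 5.1.** *Let $(a_t,a'_t)$ be disjoint pairs of symbols, each pair lying in one alphabet. Let the weights $w_t$ satisfy $0<w_t\le q_{a_t}\le q_{a'_t}$ and $\frac14\le\sum_tw_t\le1$. Put*
$$D_w=1\Big/\sum_tw_t^2,\qquad b_w=1\Big/\sum_tw_tq_{a_t}.$$
*Then $\mathrm{SC}(Q,\alpha,\beta)\ge c\,n^*(D_w,b_w)$ for $\alpha\le\alpha_0$.*

*Proof.* **What a tester requires.** Suppose an $n$-sample tester exists, and let $\mathcal P$ be a mixture of laws $P^n$ of alternatives. Data processing gives
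$$\mathrm{KL}(\mathcal P\,\|\,Q^n)\ge(1-2\beta)\ln\frac{1-\beta}\beta\ge cL.\tag{12}$$

Let $\varphi$ be the rejection probability as a function of the dataset. By privacy, $\ln(\varphi+\beta)$ has sensitivity at most $\varepsilon$. Its mean under $Q^n$ is at most $\ln(2\beta)$. By concavity, $\ln(\varphi+\beta)\ge\ln\beta+\varphi\ln(1+1/\beta)$. The two means therefore differ by at least $(1-\beta)\ln(1+1/\beta)-\ln2\ge L/6$. So every coupling of $\mathcal P$ and $Q^n$ satisfies
$$\mathbb E[\text{number of differing records}]\ge L/(6\varepsilon).\tag{13}$$

**The alternatives.** Let $\kappa=C\alpha\le1/2$ and $\delta_t=\kappa\sqrt{w_tq_{a_t}}$. For a vector $\zeta$ with entries in $[-1,1]$, obtain the product distribution $P_\zeta$ from $Q$ by moving mass $\zeta_t\delta_t$ from $a'_t$ to $a_t$ for each $t$. Then
$$d_{\rm TV}(P_\zeta,Q)\le\sum_t|\zeta_t|\delta_t,\qquad\mathrm{KL}(P_\zeta\|Q)\le2\kappa^2\sum_t\zeta_t^2w_t.\tag{14}$$

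Let $\zeta$ be a sign vector. Write $P_\zeta/Q=\prod_i(1+\kappa S_i)$, where $S_i$ depends only on coordinate $i$. Put $S=\sum_iS_i$ and $X=P_\zeta/Q-1$. Under $Q$, the $S_i$ are independent, centered and bounded by $1$, and $\frac14\le\mathbb ES^2\le2$. Hence $\|S\|_4\le C$ and $\|X\|_2\le C\kappa$. By Hölder's inequality,
$$\kappa/4\le\kappa\,\mathbb ES^2=\mathbb E[XS]\le\|X\|_1^{1/2}\|X\|_2^{1/2}\|S\|_4.$$
So $\|X\|_1\ge c\kappa$, and $P_\zeta$ is $\alpha$-far from $Q$ if the constant in $\kappa$ is large enough.

For a single sign vector, (14) and Pinsker's inequality give $\mathrm{KL}(P_\zeta^n\|Q^n)\le2n\kappa^2$ and a coupling of cost at most $n\kappa$. Then (12) and (13) yield the terms $L/\alpha^2$ and $L/(\alpha\varepsilon)$.

**The mixture.** Now let $\mathcal P$ be the mixture over uniform sign vectors. The likelihood factorizes over $t$, so the signs remain independent given any prefix of the records. The next record therefore has conditional law $P_{\hat\zeta}$, where $\hat\zeta$ is the posterior mean.

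Fix all signs other than $\zeta_t$, and let $\mathcal P_\pm$ be the law of the prefix given $\zeta_t=\pm1$. Then $\hat\zeta_t=(\mathcal P_+-\mathcal P_-)/(\mathcal P_++\mathcal P_-)$. Consequently
$$\mathbb E|\hat\zeta_t|=d_{\rm TV}(\mathcal P_+,\mathcal P_-)\le2n\delta_t,\qquad\mathbb E\hat\zeta_t^2\le\sum\big(\sqrt{\mathcal P_+}-\sqrt{\mathcal P_-}\big)^2\le\mathrm{KL}(\mathcal P_+\|\mathcal P_-)\le16n\kappa^2w_t.$$
The chain rule and (14) give $\mathrm{KL}(\mathcal P\|Q^n)\le32n^2\kappa^4/D_w$.

Couple $\mathcal P$ and $Q^n$ one record at a time, using an optimal coupling of $P_{\hat\zeta}$ and $Q$ at each step. By (14) and Pinsker's inequality, the expected number of differing records is at most
$$\min\Big(\frac{2n^2\kappa^2}{b_w},\ \frac{4n^{3/2}\kappa^2}{\sqrt{D_w}}\Big).$$
Then (12) and (13) yield the remaining three terms. ∎

**Proof of Theorem 1.2.** In each coordinate, give probability $1/b$ to $\lfloor k/2\rfloor$ symbols, and split the remaining mass equally among the others. Each of the others then has probability at least $1/k\ge1/b$. Pair each symbol of the first kind with a distinct symbol of the second kind, and set $w_t=1/(dk)$. Then $\sum_tw_t\in[\frac13,\frac12]$, $D_w\ge dk$ and $b_w\ge b$. Apply Proposition 5.1. ∎

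**Proof of Theorem 1.4.** By the choice of $h$, we have $\frac12<\sum_{i>h}q_i\le1$. Use the weights $w_i=q_i$ on the coordinates $i>h$ with $q_i>0$. These give $D_w=b_w\ge1/q_h$, so Proposition 5.1 yields
$$\mathrm{SC}(Q_{>h},\alpha,\beta)\ge c\,n^*(1/q_h,1/q_h).\tag{15}$$

For the lower bound, a tester for $Q$ gives a tester for $Q_{>h}$ by filling in the first $h$ coordinates with fresh draws from $Q$. If $q_h\le1/h$, then (15) also supplies the term $n^*(h,1)$. Otherwise, apply Proposition 5.1 with $w_i=1/h$ on the first $h$ coordinates.

For the upper bound, an alternative is $\alpha/2$-far from $Q$ on the first $h$ coordinates or on the rest. Test the two parts on disjoint samples, each with error probability $\beta/2$. By Theorem 1.1, the first part needs
$$O\Big(n^*(h,1)+\frac{\sqrt{L/q_h}}{\alpha\sqrt\varepsilon}\Big)$$
samples. By (15), the second of these terms is $O(\mathrm{SC}(Q_{>h},\alpha/2,\beta/2))$. ∎

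We do not know whether every product reference has a polynomial-time tester with $\tilde O(n^*(D,b))$ samples when $D\ll1/(\alpha^2\varepsilon)$.
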